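# Sparsity Barriers for Heterogeneous Endogenous Effects in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many leaders can be recovered from one cross-section in the network model of Peng (2019), where $s$ of $n$ individuals have their own endogenous effects. That paper allows $s=o(\sqrt n/\log n)$. I show that feedback among leaders imposes polynomially smaller worst-case limits.

Suppose that errors are Gaussian, the network satisfies a sparse eigenvalue condition, and the nonzero effects are bounded away from zero and may have either sign. The leaders can then be found whenever $s=o((n/\log n)^{1/3})$. Above this order every method fails on an explicit network. The failure occurs at stable equilibria that satisfy Peng's assumptions, with the eigenvalue condition read literally. On the same network, a single effect cannot be estimated uniformly at a rate faster than $\sqrt{s/n}$.

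On dense Erdős–Rényi networks with worst-case leaders, the critical exponent for estimation is $2/5$. All effects are uniformly consistently estimable if $s\ll n^{2/5}(\log n)^{-3/5}$, and they are not if $s\gg n^{2/5}(\log n)^{-1/5}$. The second threshold is exact when the leaders are known. The lower bounds keep every eigenvalue of the equilibrium system at modulus at least one, but they do not apply if interactions are assumed to be a contraction.

**key words:** key players, network, endogenous effects, minimax lower bounds, model selection, random matrices

## 1 Introduction

A policy that targets influential people requires knowing who they are, and often the only data are a network and one outcome per person. Peng (2019) proposes a spatial autoregression (SAR) for this setting. Each individual has her own coefficient, and the $s$ individuals with nonzero coefficients are the leaders. For $s=o(\sqrt n/\log n)$, and under conditions on the network, that paper states that a two-stage LASSO selects the leaders and that a de-biased version estimates their effects at rate $\sqrt n$.

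This sparsity condition is the one familiar from linear regression. Simultaneity changes it, for the following reason. A leader moves her neighbors by the product of her coefficient and her own outcome. If that outcome is close to zero, she leaves almost no trace. When leaders are linked to each other, equilibrium can shrink their outcomes to order $s^{-1/2}$. The smallest of $s$ such outcomes has order $s^{-3/2}$, and it meets the noise level $\sqrt{\log n/n}$ at $s=(n/\log n)^{1/3}$.

First I prove that this is the exact worst-case order. Let errors be Gaussian and let $a$ be a lower bound on the size of the nonzero effects. Over networks that satisfy a sparse eigenvalue condition, selection is governed by

$$\omega_n=s\sqrt{\frac{(a^{-2}+s)\log n}{n}} .$$

It is possible on all such networks if $\omega_n\to0$. It is impossible on an explicit one if $\omega_n\to\infty$ and $s\ge5$. One difficulty is that an unusually small outcome is itself evidence of leadership, through the Jacobian in the likelihood. I overcome this by hiding the leader among many candidates.

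Next I ask whether the barrier needs a designed network. On dense Erdős–Rényi networks, which Peng uses for simulations, a polynomial barrier remains for effects of fixed size, with exponent $2/5$. It comes from two facts about random graphs. In every set of $s$ leaders, most outcomes have standard deviation at least of order $(s\log n)^{-1/4}$. In the relevant range of $s$, some sets attain this order, because their induced subgraphs have a spectral gap of order $\sqrt{\log n}$ around zero.

All the lower bounds concern the worst case over leader sets and signs. The equilibria are unique in both constructions, and I claim dynamic stability only for the first. Section 3.2 explains how the results depend on the reading of Peng's eigenvalue condition.

### 1.1 Literature Review

**SARs:**
The model and the question come from Peng (2019). Ma, Lan, Leng, Li and Wang (2025) study a closely related sparse influence regression and give a forward procedure that retains the influential nodes. I know of no published lower bound for either model. For homogeneous peer effects, Lee (2004), Hayes and Levin (2024), and Wang and Jadbabaie (2025) show that growing degrees can slow or prevent estimation. There, averaging over many neighbors removes variation from the regressors. Here the relevant columns of the adjacency matrix are well conditioned, and the loss arises in equilibrium. Small denominators also drive the irregular rates in Graham and Powell (2012).

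**LASSO:**
In Gaussian regression with a well-conditioned design, coefficients that exceed a large multiple of $\sqrt{\log n/n}$ can be selected (Wainwright, 2009). The square-root sparsity condition belongs to the theory of confidence intervals (van de Geer et al., 2014; Cai and Guo, 2017). The barriers below occur at smaller sparsity, with coefficients of constant size. My benchmark estimator is $\ell_0$-penalized least squares, whose oracle property is standard (see Zhang and Zhang, 2012).

**Networks:**
Cai, Jiang and Li (2021) and Dong, Jiang, Pham and Yao (2026) optimize extreme eigenvalues over the principal submatrices of a random matrix. I need the eigenvalues closest to zero, in the middle of the spectrum. The resolvent calculation and the induction over scales follow the proof of the local semicircle law (Erdős, Schlein and Yau, 2009; Benaych-Georges and Knowles, 2016). I add a vertex-deletion argument that covers all induced subgraphs at once, and a change of measure that opens a spectral gap. The latter is combined with a weighted second moment, as in Achlioptas and Peres (2004).

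Section 2 presents the model and the two networks, and Section 3 gives the assumptions. Section 4 states the results and Section 5 concludes. All proofs are in the appendix.

## 2 Models

### 2.1 Heterogeneous Endogenous Effects Model

Let $M$ be the adjacency matrix of an undirected graph on $n$ individuals, without loops. The outcomes $D=(d_1,\dots,d_n)'$ solve

$$D=MHD+X\beta+\epsilon,\qquad H=\operatorname{diag}(\eta).\tag{1}$$

The researcher observes $(M,X,D)$. The set of leaders is $S=\{j:\eta_j\ne0\}$. Define

$$\theta=HD,\qquad K=\operatorname{diag}(\eta_S)^{-1}-M_{SS}.$$

Thus $\theta_j=\eta_jd_j$ is the amount by which $j$ moves her neighbors.

I write $M_j$ and $M_S$ for columns of $M$, and $\deg_S(j)$ for the number of neighbors of $j$ in $S$. The matrix $W$ projects onto the orthogonal complement of the columns of $X$, and $J=\mathbf 1\mathbf 1'$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Finally, $\tau=\sqrt{\log n/n}$, and $u\ll v$ means $u/v\to0$.

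### 2.2 Two Networks

**Inner-Product Network:**
Let $N=2^r-1$ and $n=2N$. The individuals form two copies $V_1,V_2$ of $\mathbb F_2^r\setminus\{0\}$. Link $u\in V_1$ to $v\in V_2$ when $\langle u,v\rangle=1$ modulo 2. The regressors are an intercept and a variable $x_i$ that equals $1$ on $V_1$ and $-1$ on $V_2$. Take $\beta=(1/2,1/2)'$, so that $X\beta=\mathbf 1_{V_1}$.

**Erdős–Rényi Network:**
Each pair is linked independently with a fixed probability $p\in(0,1)$. There is one regressor $x$, with a fixed coefficient $\beta$. Its entries are i.i.d., bounded, centered and independent of $M$. Outcome probabilities $P_\eta$ are conditional on $(M,x)$.

## 3 Assumptions

### 3.1 Assumptions for the Model

**Assumption 1 (Sparsity and Strength).** *For some $0<a\le1/2$, the vector $\eta$ belongs to*

$$\mathcal P(s,a)=\{\eta:\ |S|\le s,\quad a\le|\eta_j|<1\text{ for }j\in S,\quad I-MH\text{ is invertible}\}.$$

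Both $s$ and $a$ may depend on $n$, unless $a$ is said to be fixed.

**Assumption 2 (Errors).** *Given $(M,X)$, $\epsilon\sim N(0,I)$.*

**Assumption 3 (Sparse Eigenvalue).** *For a constant $\phi\in(0,1]$, $\|WMv\|^2\ge\phi n\|v\|^2$ whenever $v$ has at most $2s$ nonzero entries.*

Assumptions 1 and 2 are maintained throughout. The lower bounds use only parts of $\mathcal P(s,a)$. Call $\eta$ *regular* if every eigenvalue of $I-MH$ has modulus at least one. Call it *stable* if every eigenvalue has real part at least one. In the stable case, continuous-time best-response adjustment converges to the equilibrium.

**Proposition 1 (Reduced Form for Leaders).** *Let $\psi_j=1/\|K^{-1}e_j\|$ for $j\in S$.*

*(a) We have $\theta_S=K^{-1}(X\beta+\epsilon)_S$, so $\theta_j$ has standard deviation $1/\psi_j$. If $\rho_{ij}$ is the correlation of $\theta_i$ and $\theta_j$ for $i\neq j$, then*

$$\psi_j^2\le\eta_j^{-2}+\deg_S(j),\qquad 1-\rho_{ij}^2\ge\frac{\psi_j^2}{\eta_j^{-2}+\deg_S(j)}.\tag{2}$$

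*(b) Let $\eta^*$ be $\eta$ with $\eta_j$ replaced by $(1-t)\eta_j$, and suppose that it also gives an invertible system. Put $\chi_j=(K^{-1})_{jj}/\eta_j$. The densities of $D$ satisfy*

$$\frac{\ell_{\eta^*}(D)}{\ell_\eta(D)}=|1-t+t\chi_j|\exp\Big(-t\theta_jM_j'\epsilon-\tfrac12t^2\theta_j^2\|M_j\|^2\Big),\tag{3}$$

*where $\theta$ and $\epsilon$ are computed from $D$ under $\eta$.*

The results are organized around the index

$$\Psi(\eta)=\sum_{j\in S}\psi_j .$$

The expected number of leaders with $|\theta_j|\le t$ is at most $t\Psi$.

### 3.2 Relation to Peng's Assumptions

Put $\Sigma=M'WM/n$ and $f=\mathbb E D$. Peng's conditions are the following.

- **(P1)** $|S|=o(\sqrt n/\log n)$.
- **(P2)** $\|\eta\|_\infty\le\eta_{\max}<1$. The errors are i.i.d. sub-Gaussian. The regressors are bounded and $X'X/n$ has a nonsingular limit. The minimum eigenvalue of $I-MH$ is bounded away from zero.
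- **(P3)** The instrument matrix $WM_S\operatorname{diag}(x_S)$ has full column rank.
- **(P4)** For constants $c>0$ and $c'<1$, $\min_{j\in S}|\eta_j|\ge c/\sqrt n$ and
$$\max_{i\notin S}\sum_{j\in S}\big|f_i(\Sigma_{S^cS}\Sigma_{SS}^{-1})_{ij}/f_j\big|\le c'.$$
- **(P5)** Compatibility holds. In its standard form, $|S|\,v'\Sigma v\ge c\|v_S\|_1^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$.

Peng's selection theorem assumes (P1)–(P4), and the inference theorem assumes (P1), (P2) and (P5). The model there allows several regressors, although the exposition uses one. In the inner-product network I form the instruments from the nonconstant regressor.

The matrix $I-MH$ is not symmetric. I read (P2) literally, as a restriction on its eigenvalues. Regular parameters satisfy it in modulus, and stable parameters also satisfy it in real part. The listed conditions do not make the power series for $(I-MH)^{-1}$ converge. Peng uses that series to motivate the instruments, and it diverges in my examples with effects of fixed size.

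Two stronger conditions would exclude these examples. Each is very restrictive on dense networks.

1. Suppose that $\|(I-MH)^{-1}\|$ is bounded. The nonzero columns of $(I-MH)^{-1}-I$ form $M_SK^{-1}$, so Assumption 3 gives $\|K^{-1}\|=O(n^{-1/2})$. If $s=o(n)$, then (2) forces every effect to be $O(n^{-1/2})$.

2. Suppose that interactions are a contraction, in the sense that $M|H|$ has spectral radius below one. The columns of $|H|^{1/2}M|H|^{1/2}$ then have norm below one. Hence $\deg_S(j)\le a^{-2}$ for every leader and $\Psi\le\sqrt2\,s/a$, which removes the barriers. But for fixed $a$ the leaders then contain an independent set of proportional size. An Erdős–Rényi network has room for only $O(\log n)$ such leaders.

## 4 Estimators and Asymptotics

### 4.1 A Benchmark Estimator

Equation (1) reads $D=M\theta+X\beta+\epsilon$. This is a regression on an exogenous design, with a random sparse coefficient vector.

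**Ratio Estimator:**

- First Stage: with $\lambda=5\phi^{-1}\log n$, compute
$$\hat\theta\in\arg\min_{\|v\|_0\le s}\ \|W(D-Mv)\|^2+\lambda\|v\|_0 .$$
- Second Stage: set $\hat\eta_j=\hat\theta_j/d_j$ and $\hat S=\{j:\hat\eta_j\ne0\}$.

The oracle estimator $\tilde\eta$ replaces the first stage by least squares on the true set $S$. These estimators serve to match the lower bounds, and I make no claim about computation.

**Proposition 2 (Risk Bounds).** *Under Assumption 3, for every $\beta$, $j\in S$ and $t>0$,*

$$P_\eta(\hat S\neq S\text{ or }\hat\eta\ne\tilde\eta)\le\frac4n+\frac{5\tau\Psi}{\phi},\qquad P_\eta(|\tilde\eta_j-\eta_j|>t)\le\frac{C|\eta_j|\psi_j}{t\sqrt{\phi n}},$$

*where $C$ is an absolute constant.*

### 4.2 General Networks

**Theorem 1 (Cube-Root Barrier).** *Let $\omega_n=s\tau\sqrt{a^{-2}+s}$.*

*(a) If Assumption 3 holds and $\omega_n\to0$, then $P_\eta(\hat S=S)\to1$ uniformly over $\mathcal P(s,a)$.*

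*(b) Let $5\le s\le n/8$ and $\omega_n\to\infty$. The inner-product network satisfies Assumption 3 with $\phi=1/16$. On it there is a finite family of stable parameters in $\mathcal P(s,a)$ over which the average probability of correct selection tends to zero for every selector.*

*(c) If also $a\ge n^{-1/2}$, every member of this family satisfies (P1)–(P5) for large $n$.*

For fixed $a$ the threshold is $s\asymp(n/\log n)^{1/3}$. Stronger effects do not move it, because the term $s$ in $\omega_n$ comes from links among leaders. Below the threshold, the required effect size is $a\gg s\sqrt{\log n/n}$.

Under the literal reading of (P2), parts (b) and (c) show that Theorem 2 of Peng (2019) cannot hold as stated, even with effects equal to $\pm1/2$. This applies to any tuning that does not use the leaders' identities, and to any other estimator.

Feedback also slows the estimation of a single coefficient.

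**Theorem 2 (Rate for One Effect).** *Fix $a$.*

*(a) Under Assumption 3, $\tilde\eta_j-\eta_j=O_p(\sqrt{s/n})$, with a bound that does not depend on $\eta$ or $j$. The same holds for $\hat\eta_j$ if $s\ll(n/\log n)^{1/3}$.*

*(b) Let $s\to\infty$, $s\ll\sqrt n/\log n$ and $0<\delta_n\ll\sqrt{s/n}$. On the inner-product network there are two stable parameters in $\mathcal P(s,a)$ that differ in one coordinate, by $\delta_n$, and whose outcome laws are at total variation distance $o(1)$. Both satisfy (P1), (P2) and (P5).*

A uniform root-$n$ rate is therefore unavailable as soon as $s\to\infty$, even when all other parameters are known. A uniformly valid $95\%$ interval must contain both values with probability at least $0.9-o(1)$.

### 4.3 Erdős–Rényi Networks

The bound (2) permits $\Psi$ of order $s^{3/2}$. The next result determines how large $\Psi$ can be in a random graph.

**Proposition 3 (Worst Leader Sets).** *Fix $p$ and $a$, and let $m=m_n$ be integers with $n^{1/3}\le m\le n^{0.45}$. There is a constant $C$ such that the following hold with probability tending to one.*

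*(a) Every $\eta\in\mathcal P(n,a)$ satisfies $\Psi(\eta)\le C|S|^{5/4}(\log n)^{1/4}$.*

*(b) There is a set $S$, depending only on $M$, with $m\le|S|\le2m$, such that every $\eta$ with support $S$ and $a\le|\eta_j|<1$ on $S$ is regular and satisfies*

$$\|K^{-1}\|\le\frac{C}{\sqrt{\log n}},\qquad\|K^{-1}\|_F^2\le C\sqrt{\frac m{\log n}}.\tag{4}$$

Hölder's inequality gives $\Psi\ge|S|^{3/2}/\|K^{-1}\|_F$. The sets in (b) therefore attain the bound in (a), including its logarithm.

**Theorem 3 (Two-Fifths Barrier).** *Consider the Erdős–Rényi network, and fix $a$ and $t>0$. The following limits hold in probability over $(M,x)$.*

*(a) If $s\ll n^{2/5}(\log n)^{-3/5}$, then*
$$\sup_{\eta\in\mathcal P(s,a)}P_\eta\big(\hat S\ne S\text{ or }\|\hat\eta-\eta\|_\infty>t\big)\to0.$$

*(b) If $s\ll n^{2/5}(\log n)^{-1/5}$, then*
$$\sup_{\eta\in\mathcal P(s,a)}P_\eta\big(\|\tilde\eta-\eta\|_\infty>t\big)\to0.$$

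*(c) If $s\gg n^{2/5}(\log n)^{-1/5}$, then*
$$\inf_{\check\eta}\ \sup_{\text{regular }\eta\in\mathcal P(s,a)}P_\eta\big(\|\check\eta-\eta\|_\infty\ge a\big)\to1,$$
*even when the estimator $\check\eta$ is given $S$ and $\beta$.*

The proof of (c) shows that the researcher cannot even determine which leaders have positive effects and which have negative effects.

## 5 Conclusions

Links among leaders can suppress the outcomes through which influence is observed. With Gaussian errors and effects of fixed size, this limits worst-case selection to order $(n/\log n)^{1/3}$ leaders over well-conditioned networks. On dense Erdős–Rényi networks it limits uniformly consistent estimation to $n^{2/5+o(1)}$ leaders. A uniform guarantee of either kind near $\sqrt n$ leaders needs a further restriction, such as a limit on feedback among them.

Two questions remain open for Erdős–Rényi networks. When the leaders are unknown, parts (a) and (c) of Theorem 3 differ by a factor $(\log n)^{2/5}$. Also, part (c) concerns signs and estimation, so it does not determine the threshold for recovering the set $S$ alone.

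## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A. Basic Results

**Proof of Proposition 1.** With the leaders listed first, $I-MH$ is block triangular with diagonal blocks $K\operatorname{diag}(\eta_S)$ and $I$. So $K$ is invertible, and the rows of (1) in $S$ give $K\theta_S=(X\beta+\epsilon)_S$.

Since $K$ is symmetric, $\langle K^{-1}(e_j-ue_i),Ke_j\rangle=1$ for all real $u$. Cauchy–Schwarz gives

$$\operatorname{Var}(\theta_j-u\theta_i)\ge\|Ke_j\|^{-2}=\big(\eta_j^{-2}+\deg_S(j)\big)^{-1}.$$

Taking $u=0$, and then minimizing over $u$, proves (2).

The density of $D$ is $|\det(I-MH)|$ times the standard normal density of the residual. The change in (b) adds $t\theta_jM_j$ to the residual. By the determinant lemma it multiplies the determinant by

$$1+t\,[(I-MH)^{-1}MH]_{jj}=1+t(\chi_j-1).\qquad\blacksquare$$

**Proof of Proposition 2.** The oracle first stage is $\tilde\theta_S=\theta_S+w$, where $w=(M_S'WM_S)^{-1}M_S'W\epsilon$. Each $w_j$ is a centered normal variable with variance at most $1/(\phi n)$. The residual $\tilde\epsilon=W(D-M\tilde\theta)$ is a nonrandom orthogonal projection of $\epsilon$, and $M_S'\tilde\epsilon=0$. With probability at least $1-4/n$,

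$$\|M'\tilde\epsilon\|_\infty\le2\sqrt{n\log n},\qquad\|w\|_\infty\le2\tau/\phi .$$

Work on this event and put $\Delta=\hat\theta-\tilde\theta$. Comparing objective values gives

$$\phi n\|\Delta\|^2\le4\sqrt{n\log n}\sum_{i\in\hat S\setminus S}|\Delta_i|+\lambda\big(|S\setminus\hat S|-|\hat S\setminus S|\big).$$

Since $4\sqrt{n\log n}\,|\Delta_i|\le\phi n\Delta_i^2+4\lambda/5$, we obtain

$$\sum_{j\in S\setminus\hat S}(\phi n\tilde\theta_j^2-\lambda)+\frac\lambda5|\hat S\setminus S|\le0 .$$

If every leader has $|\theta_j|>5\tau/\phi$, then $\phi n\tilde\theta_j^2>\lambda$ on $S$. It follows that $\hat S=S$ and $\hat\theta=\tilde\theta$. The bound $P(|\theta_j|\le u)\le u\psi_j$ completes the first claim.

For the second, $\tilde\eta_j-\eta_j=\eta_jw_j/\theta_j$. There is a standard normal pair $z=(z_1,z_2)$ such that $\psi_j\theta_j=z_1+b$ for a constant $b$, and $|w_j|\le\|z\|/\sqrt{\phi n}$. An error above $t$ implies

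$$|z_1+b|\le u\|z\|,\qquad u=|\eta_j|\psi_j/(t\sqrt{\phi n}).$$

Within the annulus $k-1\le\|z\|\le k$, this set has area at most $4uk^2$ and the density is at most $e^{-(k-1)^2/2}$. Summing over $k\ge1$ gives $Cu$. $\blacksquare$

Both barriers use the following lemma.

**Lemma 1 (Small Outcomes).** *Let $Y_1,\dots,Y_m$ be jointly normal with unit variances, means in $[-L,L]$, and correlations $|\rho_{ij}|<1$ for $i\neq j$. For $0<h\le1$, let $\mathcal N$ count the indices with $|Y_j|\le h$. Then*

$$P(\mathcal N\le c_Lmh)\le C_L\Big(\frac1{mh}+\frac1{m^2}\sum_{i\ne j}\frac{|\rho_{ij}|}{\sqrt{1-\rho_{ij}^2}}\Big).$$

*Proof.* Choose $c_L$ so that $2c_Lh\le P(|Y_j|\le h)\le h$. At centered values $|u|,|v|\le L+1$, the ratio of a bivariate density to the product of its marginals is

$$\frac{1}{\sqrt{1-\rho^2}}\exp\frac{2\rho uv-\rho^2(u^2+v^2)}{2(1-\rho^2)}\le\frac{e^{|\rho|(L+1)^2}}{\sqrt{1-\rho^2}}\le1+\frac{C_L|\rho|}{\sqrt{1-\rho^2}} .$$

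Hence $\operatorname{Var}\mathcal N\le mh+C_Lh^2\sum_{i\ne j}|\rho_{ij}|(1-\rho_{ij}^2)^{-1/2}$. Apply Chebyshev's inequality. $\blacksquare$

### B. Proofs of Theorems 1 and 2

By (2), $\Psi\le s\sqrt{a^{-2}+s}$ and $|\eta_j|\psi_j\le\sqrt s$. Part (a) of each theorem now follows from Proposition 2.

**The design.** In the inner-product network every vertex has $(N+1)/2$ neighbors. Two vertices on the same side have $(N+1)/4$ common neighbors. The projection $W$ centers each side, so $M'WM$ is block diagonal with two blocks equal to

$$\frac{N+1}4\Big(I-\frac JN\Big).\tag{5}$$

Thus $\|WMv\|^2\ge\frac{N+1}4(\|v\|^2-\|v\|_1^2/N)$. This gives Assumption 3 with $\phi=1/16$ for $s\le n/8$. It also gives (P5) whenever $|S|\le N/32$.

**The parameters.** Let $m\ge2$ be a power of two with $2m\le 2^r$. The *type* of a vertex is the vector of its first $\log_2(2m)$ coordinates. Let $S_2\subset V_2$ consist of the $2m-1$ nonzero vectors supported on those coordinates. Let $\mathcal F$ be the family of $m$-subsets of $V_1$ whose members have distinct nonzero types. For $T\subset V_1$ put

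$$\eta^T=a\mathbf 1_T-a\mathbf 1_{S_2},$$

and write $P_T$ and $\ell_T$ for the law and density of $D$.

Any $\eta$ that is nonnegative on $V_1$ and nonpositive on $V_2$ is stable. Indeed, conjugating $M_{SS}\operatorname{diag}(\eta_S)$ by $\operatorname{diag}(|\eta_S|)^{1/2}$ gives a skew-symmetric matrix.

Fix $T\in\mathcal F$. Put $B=M_{TS_2}$, $b=1/a$ and $\alpha^2=b^2+m/2$. Distinct nonzero types are linearly independent in pairs, so $BB'=\frac m2(I+J)$. Also

$$K=\begin{pmatrix}bI&-B\\-B'&-bI\end{pmatrix},\qquad K^2=\begin{pmatrix}b^2I+BB'&0\\0&b^2I+B'B\end{pmatrix}.$$

The covariance matrix of $\theta_T$ is therefore

$$\Gamma=\Big(\alpha^2I+\frac m2J\Big)^{-1}=\alpha^{-2}(I-\gamma J),\qquad\gamma=\frac{m/2}{\alpha^2+m^2/2}\le\frac1{m+1}.$$

From $K^{-1}=K^{-2}K$ we get $(K^{-1})_{TT}=b\Gamma$, and hence $\mathbb E\theta_j=b/(\alpha^2+m^2/2)$ on $T$. Consequently, for distinct $i,j\in T$,

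$$\alpha\le\psi_j\le\sqrt2\,\alpha,\qquad|\psi_j\mathbb E\theta_j|\le\sqrt2,\qquad|\rho_{ij}|\le\frac1m,\qquad\frac1{2m}\le\chi_j\le1.\tag{6}$$

**Proof of Theorem 1(b).** Take the largest power of two $m$ with $3m-1\le s$ and $m\le n^{1/3}(\log n)^{-1/6}$. Then

$$m\alpha\tau\ge c\min\{\omega_n,(\log n)^{1/4}\}\to\infty .$$

Choose $\delta=\delta_n\to0$ slowly enough that $h=\delta\alpha\tau$ satisfies $mh\to\infty$.

With probability $1-o(1)$, some $j\in T$ has $|\psi_j\theta_j|\le h$, and hence $|\theta_j|\le\delta\tau$. To see this, consider two cases. If $h\ge m$, Markov's inequality for a single $j$ bounds the failure probability by $3/h^2\le3/(mh)$. If $h<m$, then $m>\sqrt{mh}$, and Lemma 1 with $\min(h,1)$ bounds it by $C/(mh)+C/m$. Both bounds are uniform in $T$.

Also $\|M'\epsilon\|_\infty\le2\sqrt{n\log n}$ with probability at least $1-2/n$. On these events, (3) with $t=1$ and (6) give, for large $n$,

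$$\ell_T(D)\le2m\,n^{3\delta}\sum_{j\in T}\ell_{T\setminus j}(D).$$

Let $\partial\mathcal F$ be the family of all sets $T\setminus j$. For any selector $\check S$,

$$\begin{aligned}\frac1{|\mathcal F|}\sum_{T\in\mathcal F}P_T(\check S=T\cup S_2)&\le o(1)+\frac{2mn^{3\delta}}{|\mathcal F|}\sum_{R\in\partial\mathcal F}\ \sum_{T\in\mathcal F,\,T\supset R}P_R(\check S=T\cup S_2)\\&\le o(1)+2mn^{3\delta}\frac{|\partial\mathcal F|}{|\mathcal F|}.\end{aligned}$$

The last step holds because, for fixed $R$, the events are disjoint.

Each $R\in\partial\mathcal F$ leaves $m$ nonzero types unused, so it has $2^{r-1}\ge n/4$ extensions in $\mathcal F$. Each $T$ contains $m$ such sets $R$. Thus $|\partial\mathcal F|/|\mathcal F|\le4m/n$. The average success probability is at most $o(1)+8m^2n^{3\delta-1}\to0$. $\blacksquare$

**Proof of Theorem 1(c).** Conditions (P1), (P2), (P3) and (P5) follow from the choice of $m$, stability, $X'X=nI$ and (5). The first part of (P4) is assumed.

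By (5), $(\Sigma_{S^cS}\Sigma_{SS}^{-1})_{ij}$ is zero when $i$ and $j$ are on different sides. It equals $-1/(N-k)$ when they are on a side with $k$ leaders. It remains to bound the means $f$.

- On $T$, $f_j=f_0:=1/(1+a^2m(m+1)/2)\ge m^{-2}$.
- On $V_2$, $f_v=af_0\deg_T(v)\in[0,af_0m]$.
- On $S_2$, $f_v\ge af_0$, because only $m-1$ nonzero types are orthogonal to $v$.
- On $V_1$, each vertex has at most $m$ neighbors in $S_2$. Hence $1\ge f_u\ge1-a^2f_0m^2\ge-1$.

The expression in (P4) is thus at most $\max(m^3,2m^2)/(N-2m)$, which tends to zero. $\blacksquare$

**Proof of Theorem 2(b).** Take the largest power of two $m$ with $3m-1\le s$, any $T\in\mathcal F$, and any $j\in T$. Compare $\eta^T$ with $\eta^T+\delta_ne_j$. Both are stable and satisfy (P1), (P2) and (P5).

By (6), $\theta_j=O_p(s^{-1/2})$ and $0<\chi_j\le1$. Also $M_j'\epsilon=O_p(\sqrt n)$. The ratio (3), with $t=-\delta_n/a$, therefore tends to one in $P_T$-probability. The total variation distance is the expectation of the positive part of one minus this ratio, so it tends to zero. $\blacksquare$

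### C. Proof of Proposition 3

#### C.1 Preliminaries

Put $\nu=\sqrt{p(1-p)}$ and $\kappa=p/\nu$. Let $Z_{ij}=(M_{ij}-p)/\nu$ for $i\ne j$, let $Z_{ii}=0$, and set

$$A=(M+pI)/\nu=Z+\kappa J .$$

In this appendix $A_R$ and $Z_R$ are principal submatrices. For $g>0$ define

$$G_R=G_R(g)=(A_R-\mathrm igI)^{-1},\qquad y_R=y_R(g)=\operatorname{Im}\operatorname{tr}G_R(g).$$

The spectral theorem gives

$$\|G_R\|\le\frac1g,\quad\|G_Re_j\|^2=\frac{\operatorname{Im}(G_R)_{jj}}g,\quad\|G_R\|_F^2=\frac{y_R}g,\quad y_R(g/2)\ge\frac{y_R(g)}2.\tag{7}$$

Suppose $R\subset S$ and $|S\setminus R|=t$, and pad $G_R$ with zeros. The block inversion formula shows that $G_S-G_R$ has rank at most $t$. Its norm is at most $2/g$, so

$$|\operatorname{tr}G_S-\operatorname{tr}G_R|\le2t/g,\qquad\|G_S-G_R\|_F^2\le4t/g^2.\tag{8}$$

I use two published inequalities. The first is the Hanson–Wright inequality (Rudelson and Vershynin, 2013), applied to real and imaginary parts. If $\xi$ has independent centered coordinates with bounded sub-Gaussian norms, then for every fixed complex matrix $B$ and $u>0$,

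$$P(|\xi'B\xi-\mathbb E\xi'B\xi|>u)\le4\exp\big(-c\min\{u^2/\|B\|_F^2,\ u/\|B\|\}\big).\tag{9}$$

The second is the norm bound for symmetric matrices with independent sub-Gaussian entries (Vershynin, 2018, Corollary 4.4.8). For fixed $R$ and $u>0$,

$$P\big(\|Z_R\|>C(\sqrt{|R|}+u)\big)\le4e^{-u^2}.\tag{10}$$

Let $\vartheta>0$ be a small constant, chosen in Lemma 2. For $j\in R$, put $\xi=(Z_{ij})_{i\in R\setminus j}$. Call $j$ *atypical in $R$ at scale $g$* if

$$|\xi'G_{R\setminus j}\,\xi-\operatorname{tr}G_{R\setminus j}|>\vartheta\big(y_{R\setminus j}+\sqrt{|R|}\big).$$

By (7) and (9),

$$P(j\text{ is atypical in }R\text{ at scale }g\mid\text{links inside }R\setminus j)\le4e^{-cg\sqrt{|R|}}.\tag{11}$$

The next lemma is deterministic.

**Lemma 2 (Local Law on a Core).** *Put $c_0=\nu^2/800$. There are $\vartheta$ and $m_0$, depending only on $p$, with the following property. Let $|S|=m\ge m_0$, $g_0\ge1$ and $\|Z_S\|\le\vartheta g_0\sqrt m/2$. Let $\mathcal G$ be the set of powers of two in $[g_0,\sqrt m/100]$. Suppose that for each $g\in\mathcal G$ there is a set $R=R_g\subset S$ with $|S\setminus R|\le c_0g\sqrt m/2$ in which no vertex is atypical at scale $g$. Then*

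$$\big|\sqrt{|R|}\,G_R(g)_{jj}-\mathrm i\big|\le1/10\qquad\text{for all }g\in\mathcal G,\ j\in R=R_g.\tag{12}$$

*Proof.* I show by downward induction on $g$ that $y_S(g)\ge2c_0\sqrt m$ and that (12) holds. The entries of $A$ are at most $1/\nu$ in size. At the largest $g\in\mathcal G$, Jensen's inequality therefore gives

$$y_S(g)\ge\frac{mg}{m/\nu^2+g^2}\ge2c_0\sqrt m .$$

Now assume this lower bound at some $g\in\mathcal G$. Put $r=|R|\ge0.99m$. By (8), $y_R\ge c_0\sqrt r$. The Schur complement formula reads

$$1/(G_R)_{jj}=\kappa-\mathrm ig-(\xi+\kappa\mathbf 1)'G_{R\setminus j}(\xi+\kappa\mathbf 1).$$

On $R\setminus j$ we have $\kappa(r-1)\mathbf 1=(A-\mathrm igI)\mathbf 1-(Z-\mathrm igI)\mathbf 1$. Hence

$$\|G_{R\setminus j}\mathbf 1\|\le C(2+\|Z_R\|/g)/\sqrt r\le C(\vartheta+r^{-1/2}).$$

Since $\|\xi\|\le C\sqrt r$, the terms that involve $\mathbf 1$ contribute at most $C(\vartheta\sqrt r+1)$. Put $w=\mathrm ig+\operatorname{tr}G_R$, so that $|w|\ge y_R\ge c_0\sqrt r$. As $j$ is not atypical, (8) gives, for $r\ge\vartheta^{-2}$,

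$$|1/(G_R)_{jj}+w|\le C\vartheta(y_R+\sqrt r)+C\le C\vartheta|w| .$$

The constants here do not depend on $\vartheta$. Thus $(G_R)_{jj}=-(1+O(\vartheta))/w$, and summing over $j$ gives $w(w-\mathrm ig)=-r(1+O(\vartheta))$. Because $\operatorname{Im}w>g$,

$$w=\mathrm i\big(g/2+\sqrt{r+g^2/4}\big)(1+O(\vartheta)).$$

Since $g\le\sqrt r/50$, this proves (12) when $\vartheta$ is small.

Finally, (12) and (8) give $y_S(g)\ge\sqrt m/2$. By (7), $y_S(g/2)\ge\sqrt m/4\ge2c_0\sqrt m$, which continues the induction. $\blacksquare$

#### C.2 Proof of Part (a)

Let $g_0$ be the smallest power of two above $C_0\sqrt{\log n}$, for a large constant $C_0$. By (10) and a union bound, with probability $1-o(1)$ every set $S$ satisfies $\|Z_S\|\le C\sqrt{|S|\log n}$. This gives the norm hypothesis of Lemma 2. In this subsection $m$ denotes $|S|$ and is unrestricted.

**Step 1: every set has a large core.** Fix $g\in\mathcal G$. Starting from $S$, repeatedly delete a vertex that is atypical in the current set at scale $g$. I claim that with probability $1-o(1)$, for all $S$ and $g$, this stops after at most

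$$t_g=C_1\sqrt m\,\log n/g$$

deletions. The constant $C_1$ is chosen first. Then $C_0$ is taken large enough that $t_g\le c_0g\sqrt m/2$.

If the claim fails, there is an ordered list of $t=\lfloor t_g\rfloor+1$ vertices, each atypical when deleted. Fix $S$ and the list, and expose the links by adding these vertices back in reverse order. All the sets involved have at least $m/2$ elements. By (11), the probability is at most $(4e^{-cg\sqrt m})^t$.

There are at most $n^mm^t$ choices of the set and the list. For large $n$ and $C_1$, their total probability is at most

$$n^m\exp(-cg\sqrt m\,t/2)\le n^{-2m}.$$

Summing over $m$ and the at most $m$ values of $g$ proves the claim.

**Step 2: few leaders have a large $\psi_j$.** Lemma 2 and (7) give $\|G_Re_j\|^2\ge0.9/(g\sqrt m)$ on the core $R$. If $j\in R$ has $\|G_Se_j\|^2<1/(5g\sqrt m)$, then $\|(G_S-G_R)e_j\|^2\ge1/(4g\sqrt m)$. By (8), the number of $j\in S$ with $\|G_Se_j\|^2<1/(5g\sqrt m)$ is at most

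$$t_g+16t_g\sqrt m/g\le Cm\log n/g^2 .$$

Now $K=\operatorname{diag}(\eta_S)^{-1}+pI-\nu A_S$, so $\|G_SK\|\le(a^{-1}+1)/g+\nu\le1$ for large $n$. Hence $\|G_Se_j\|\le\|K^{-1}e_j\|=1/\psi_j$, and

$$\#\{j:\psi_j^2>5g\sqrt m\}\le Cm\log n/g^2\qquad(g\in\mathcal G).$$

By (2), $\psi_j^2\le Cm$ for all $j$. Summing over dyadic ranges gives

$$\Psi\le m(5g_0\sqrt m)^{1/2}+C\sum_{g\in\mathcal G}(g\sqrt m)^{1/2}\,\frac{m\log n}{g^2}\le Cm^{5/4}(\log n)^{1/4}.$$

If $\mathcal G$ is empty, then $m\le C\log n$, and $\Psi\le Cm^{3/2}$ gives the same bound. $\blacksquare$

#### C.3 Proof of Part (b)

The idea is to attach a small set $T$ to an $m$-set $R$, with links slightly correlated with the central eigenvectors of $A_R$. This pushes the central eigenvalues away from zero. The correlation is weak enough to occur by chance for some $R$.

I choose a large constant $L$ and then a small constant $\gamma$. In Steps 1–3, $C$ depends only on $p$. Let $g$ be a power of two in $[\gamma\sqrt{\log n},2\gamma\sqrt{\log n})$. Put $k=\lfloor4g\sqrt m\rfloor$, so that $k/g\asymp\sqrt m$ and $g^2\ll k\ll m$. Fix a set $T$ of $k$ vertices. The set $R$ ranges over the $m$-subsets of its complement.

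**Step 1: the central eigenvectors.** Call $R$ *ordinary* if $\|Z_R\|\le C\sqrt m$ and the inequality in (12) holds for all $j\in R$ at the scales $g$, $16g$ and $256g$. A fixed $R$ is ordinary with probability $1-o(1)$. This follows from (10), a union bound in (11), and Lemma 2 with no vertices deleted, since $g\to\infty$.

For ordinary $R$, let $N(u)$ count the eigenvalues of $A_R$ in $[-u,u]$. Then $N(g)\le2g\,y_R(g)\le k$. Splitting the eigenvalues at $16h$ gives

$$y_R(h)\le N(16h)/h+y_R(16h)/8 .$$

With $h=16g$ this shows that $N(256g)\ge k$.

Let $U$ be an $m\times k$ matrix whose orthonormal columns span eigenvectors for the $k$ eigenvalues of smallest modulus. Let $Q$ be the inverse of $A_R$ on the orthogonal complement, extended by zero. Then

$$\|U'A_RU\|\le256g,\qquad\|Q\|\le\frac1g,\qquad\|Q\|_F^2\le\frac{2y_R(g)}g\le\frac{Ck}{g^2}.$$

Comparing $1/\lambda$ with $1/(\lambda-\mathrm ig)$ gives

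$$|\operatorname{tr}Q|\le|\operatorname{tr}G_R(g)|+k/g+g\|Q\|_F^2\le Ck/g .$$

Row $i$ of $U$ has squared norm at most $512g\operatorname{Im}G_R(256g)_{ii}\le Cg/\sqrt m$. Multiplying $U$ on the right by a suitable orthogonal matrix also ensures

$$U_{it}^2\le\frac{Cg\log m}{k\sqrt m}\qquad\text{for all }i,t.$$

A uniformly random orthogonal matrix has this property with positive probability, by the Gaussian tail bound on the sphere and a union bound.

Index the columns by $T$ and define $\mu^R=L\sqrt k\,U$. Set $\mu^R=0$ if $R$ is not ordinary. This matrix depends only on the links inside $R$, and its entries are uniformly $o(1)$. If $\gamma$ is small enough given $L$, its rows satisfy

$$\|\mu_i^R\|^2\le CL^2g^2\le0.05\log n.\tag{13}$$

**Step 2: a change of measure.** Put

$$\Lambda_R=\prod_{i\in R,\,t\in T}(1+\mu^R_{it}Z_{it}).$$

This is a probability density with respect to the law of the graph. Denote the resulting law by $\mathbb P_R$. Under it, the links inside $R$ and inside $T$ keep their distribution. Given those links, the $Z_{it}$ are independent, with means $\mu^R_{it}$ and variances $1+O(|\mu^R_{it}|)$.

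Condition on an ordinary $R$ and let $\Xi=(Z_{it}-\mu^R_{it})_{i\in R,t\in T}$. For a unit vector $v$, the coordinates of $\Xi v$ are independent, centered and uniformly sub-Gaussian. Apply (9) on a $1/4$-net of the sphere of size at most $9^k$. For any fixed real symmetric $B$ this gives, with probability $1-o(1)$,

$$\|\Xi'B\Xi-\mathbb E\,\Xi'B\Xi\|\le C(\sqrt k\|B\|_F+k\|B\|).$$

The expectation is diagonal. Its entries are at most $2\operatorname{tr}B$ when $B$ is positive semidefinite. For $B=Q$ they equal $\operatorname{tr}Q+O(L\sqrt k\|Q\|_F)$, by Cauchy–Schwarz. Taking $B=I$, $UU'$, $Q^2$ and $Q$ in turn yields

$$\|\Xi\|\le C\sqrt m,\quad\|U'\Xi\|\le C\sqrt k,\quad\|Q\Xi\|\le\frac{C\sqrt k}g,\quad\|\Xi'Q\Xi\|\le\frac{CLk}g.\tag{14}$$

By (10), also $\|Z_T\|\le C\sqrt k$ with probability $1-o(1)$. For $S=R\cup T$ we then have $\|Z_S\|\le C\sqrt m$ for large $n$.

**Step 3: the spectral gap.** Work on the events above. With blocks indexed by $R$ and $T$, set

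$$E=\begin{pmatrix}I&-\mathbf 1\mathbf 1'/m\\0&I\end{pmatrix}.$$

Then $\|E\|\le2$, and $E'\mathbf 1$ equals one on $R$ and zero on $T$. Hence

$$E'A_SE=\begin{pmatrix}A_R&V\\V'&Y\end{pmatrix},\qquad V=\mu^R+\Xi-Z_R\mathbf 1\mathbf 1'/m,$$

where $\|Y\|\le4\|Z_S\|\le Ck/g$. The last term of $V$ has norm at most $C\sqrt k$. Since $Q\mu^R=0$, (14) gives

$$\|QV\|\le C\sqrt k/g,\qquad\|Y-V'QV\|\le CLk/g .$$

Moreover $\|U'V-L\sqrt k\,I\|\le C\sqrt k$. So for large $L$, the smallest singular value of $U'V$ is at least $L\sqrt k/2$.

Suppose that $A_Ru+Vz=f_1$ and $V'u+Yz=f_2$, with $\|(f_1,f_2)\|\le1$. Write $u=Uu_0+u_\perp$ with $U'u_\perp=0$. Then

$$\begin{aligned}u_\perp&=Q(f_1-Vz),\\U'Vz&=U'f_1-U'A_RUu_0,\\V'Uu_0&=f_2-V'Qf_1-(Y-V'QV)z .\end{aligned}$$

The last two equations imply

$$L\sqrt k\,\|z\|\le2+512\,g\|u_0\|,\qquad g\|u_0\|\le C+C\sqrt k\,\|z\| .$$

For large $L$ these force $g\|u_0\|\le C$ and $\sqrt k\|z\|\le C$. The first equation then gives $\|u_\perp\|\le C/g$. Thus $\|(u,z)\|\le C/g$, and $A_S$ is invertible. Using (8) for the second bound,

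$$\|A_S^{-1}\|\le\frac Cg,\qquad\|A_S^{-1}\|_F^2\le\frac{C\,y_S(g)}g\le\frac{C(y_R(g)+2k/g)}g\le\frac{C\sqrt m}g.\tag{15}$$

So (15) holds with $\mathbb P_R$-probability $1-o(1)$, uniformly in $R$.

**Step 4: back to the original graph.** Condition on the links that do not meet $T$. By (13),

$$\mathbb E\,\Lambda_R\Lambda_{R'}=\mathbb E\prod_{i\in R\cap R',\,t\in T}(1+\mu^R_{it}\mu^{R'}_{it})\le n^{0.05|R\cap R'|}.$$

Let $\bar\Lambda$ be the average of $\Lambda_R$ over all $R$. A given $j$-set lies in a uniformly chosen $R'$ with probability at most $(m/(n-k))^j$. Therefore

$$\mathbb E\bar\Lambda^2\le\Big(1+\frac{n^{0.05}m}{n-k}\Big)^m\to1,$$

because $m\le n^{0.45}$. Since $\mathbb E\bar\Lambda=1$, we have $\bar\Lambda\to1$ in probability.

By Step 3, the part of this average that comes from sets violating (15) has expectation $o(1)$. Hence, with probability $1-o(1)$ under the original law, some $R$ satisfies (15).

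Finally, $\|K+\nu A_S\|\le a^{-1}+1$ and $\|A_S^{-1}\|\to0$. So $K^{-1}$ is $-\nu^{-1}A_S^{-1}$ multiplied by a matrix of norm $1+o(1)$, which proves (4). The smallest singular value of $K\operatorname{diag}(\eta_S)$ is at least $ca\sqrt{\log n}$, so $\eta$ is regular for large $n$. $\blacksquare$

### D. Proof of Theorem 3

**Parts (a) and (b).** Let $\Pi$ project onto the span of $\mathbf 1$ and $x$. Since $M=\nu Z+p(J-I)$,

$$\|WMv\|\ge\nu\|(I-\Pi)Zv\|-p\|v\| .$$

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all entries of $Z'Z-nI$ are $O(\sqrt{n\log n})$ and $\max_j\|\Pi Ze_j\|^2=O(\log n)$. Hence every $2s$-sparse $v$ satisfies

$$\|(I-\Pi)Zv\|^2\ge\big(n-O(s\sqrt{n\log n})\big)\|v\|^2 .$$

So Assumption 3 holds with $\phi=\nu^2/2$.

Proposition 3(a) gives $\sup\tau\Psi\to0$ in part (a) and $\sup\Psi/\sqrt n\to0$ in part (b). Apply Proposition 2, summing its second bound over $j\in S$.

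**Part (c).** Put $m=\lfloor\min(s/2,n^{0.45})\rfloor$ and $q=(m\log n)^{1/4}$. The hypothesis gives $mq/\sqrt n\to\infty$. Work on the event of Proposition 3 and take the set $S$ from its part (b). Draw $\eta_S$ uniformly from $\{-a,a\}^S$, independently of $(x,\epsilon)$. All these parameters are regular and lie in $\mathcal P(s,a)$.

*Step 1: many leaders have very small outcomes.* Proposition 3 gives

$$\sum_j\psi_j\le Cmq,\qquad\sum_j\psi_j^{-2}\le Cm/q^2 .$$

So at least three quarters of the leaders satisfy $cq\le\psi_j\le Cq$.

The conditional mean of $\psi_j\theta_j$ is $\beta\psi_j(K^{-1}x_S)_j$. Its second moment over $x$ is $\beta^2\mathbb Ex_1^2$, because $S$ and $K$ are independent of $x$. For any $L$, with probability at least $1-C/L^2$, at most a quarter of these means exceed $L$ in size. On that event a set $\mathcal J$ of at least $m/2$ leaders has both properties.

For distinct $i,j\in\mathcal J$, (2) gives $1-\rho_{ij}^2\ge cq^2/m$. By (4),

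$$\sum_{i,j\in\mathcal J}\rho_{ij}^2\le Cq^4\|K^{-1}\|^2\|K^{-1}\|_F^2\le\frac{Cq^2m}{\log n}.$$

Cauchy–Schwarz now gives

$$\frac1{|\mathcal J|^2}\sum_{i\ne j\in\mathcal J}\frac{|\rho_{ij}|}{\sqrt{1-\rho_{ij}^2}}\le\frac C{\sqrt{\log n}} .$$

Choose $\delta_n\to0$ with $\delta_nmq/\sqrt n\to\infty$. Apply Lemma 1 to $(\psi_j\theta_j)_{j\in\mathcal J}$ with $h=\delta_nq/\sqrt n$. Letting $n\to\infty$ and then $L\to\infty$ shows that the number of leaders with

$$|\theta_j|\le C\delta_n/\sqrt n\tag{16}$$

tends to infinity in probability.

*Step 2: their signs cannot be learned.* Fix an integer $k_0$ and take the first $k_0$ leaders that satisfy (16). Their identities depend on the errors only through $\epsilon_S$. Each of them therefore satisfies

$$|M_j'\epsilon|\le\|\epsilon_S\|_1+\Big|\sum_{i\notin S}M_{ij}\epsilon_i\Big|=O_p(\sqrt n).$$

Also $|\chi_j|\le\|K^{-1}\|/a\to0$. By (3) with $t=2$, reversing the sign of any one of these effects multiplies the likelihood by $1+o_p(1)$. The posterior probability $\pi(\eta\mid M,x,D)$ of the true vector is thus at most $1/(k_0+1)+o_p(1)$. As $k_0$ is arbitrary, it tends to zero in probability.

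For any $u>0$, any rule guesses $\eta$ correctly with probability at most

$$u+P\big(\pi(\eta\mid M,x,D)>u\big).$$

So the optimal success probability tends to zero on average over $(M,x)$, and hence also in probability given $(M,x)$. An estimator with $\|\check\eta-\eta\|_\infty<a$ determines every sign. The set $S$ and the coefficient $\beta$ are the same throughout the prior, so revealing them changes nothing. $\blacksquare$
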